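# Out of FOCUS: The Exact Separation Threshold for Fair Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (FL) trains several models and lets each agent choose among them by loss. Chu et al. (2022) use this idea in FOCUS to equalize the agents' excess risks, a criterion they call FAA. Consider clusters of radius $r$ at distance $R$, and losses of condition number $\kappa$. Their convergence theorem asserts that FOCUS, started at the cluster centers, recovers the clusters once $R/r>1+\sqrt\kappa$. We show that this is false and determine the correct threshold. It is exactly $(1+\sqrt\kappa)(1+A)$, where $Ar$ is the farthest that FedAvg can settle from the center of a cluster. Below the threshold, there is an instance on which every loss-driven rule fails from every initialization. Above it, FOCUS converges locally at a linear rate, provided its labels are sharp enough. With one local step, the threshold equals $(1+\sqrt\kappa)^3/(2\sqrt\kappa)\sim\kappa/2$. With $K$ local steps of size $1/L$, it has order $\sqrt\kappa+\kappa/\sqrt K$, and we find its leading constant uniformly in $K$. Local steps therefore provably help clustering. Fairness changes abruptly near the threshold. We compute the exact worst-case FAA above it. Slightly below it, FAA can be almost $\kappa$ times larger, and asymptotically no better than that of FedAvg.

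## 1 Introduction

A single federated model can serve an unusual agent badly. Clustered FL addresses this by keeping several models. Each agent favors the models on which its loss is small, and each model is trained by the agents that favor it (Ghosh et al., 2020; Mansour et al., 2020). Chu et al. (2022) connected this scheme to fairness. Their measure, fairness via agent-awareness (FAA), is the largest gap between the excess risks of two agents. Their algorithm, FOCUS, is meant to keep FAA small by giving an outlier its own model.

Their setting allows agents in one cluster to differ both in their minimizers and in their curvature. These two differences interact. Averaging can then carry a cluster's model far outside the ball that contains all of its members' minimizers. Some members may come to prefer the outlier's model and take it over. This leads to our question: *how well separated must clusters be for loss-driven clustering to keep them apart, and how much fairness is lost when they are not?*

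**Technical contributions.** Let the losses be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Each agent takes $K$ local steps of size $\eta\le 1/L$ per round.

- We prove that the separation threshold is exactly $\Gamma=(1+\sqrt\kappa)(1+A)$, where $A$ is the *drift radius* of Definition 3.3. The lower bound covers every loss-driven rule and every initialization. FOCUS attains the matching upper bound (Theorem 4.1).
- We show that $\Gamma=\Theta\big(\sqrt\kappa+\kappa/\sqrt{1+\eta LK}\big)$. For $\eta=1/L$, we determine $A^2$ to within an additive $1/4$, for all $\kappa$ and $K$. Quadratic losses do not give the right constant in general (Theorem 4.2).
- We prove that the worst-case FAA after recovery is exactly $\frac L2(1+A)^2r^2$. For $R/r$ below $\Gamma/(1+\kappa^{-1/2})$, we construct a single-outlier instance on which FOCUS, started at the true centers, ends with FAA about $\kappa$ times larger (Theorem 4.3).

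## 2 Related work

**Fair and Clustered Federated Learning.** Mohri et al. (2019) and Li et al. (2020) balance the agents' raw losses, whereas Chu et al. (2022) balance excess risks. Ghosh et al. (2020) analyze IFCA, which assigns each agent to its lowest-loss model. They assume that the agents of a cluster share one distribution, so $r=0$ and the effect studied here is absent. Harshvardhan et al. (2022) allow heterogeneity within clusters, but they cluster by distances between local models. We know of no earlier lower bound on $R/r$ for loss-driven rules in terms of $\kappa$ and $K$.

**Fixed Points of Local Training.** Suppose that all minimizers lie in a unit ball. Hendrickx and Rabbat (2020) showed that the minimizer of the sum lies within $1+\sqrt\kappa$ of its center. Zamani et al. (2024, Theorem 5.1) obtained the tight value $(\kappa+1)/(2\sqrt\kappa)$. This is the case $K=1$ of our Theorem 4.2, and it is the closest earlier result.

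For $K>1$, the limit of FedAvg is biased (Malinovsky et al., 2020; Pathak and Wainwright, 2020; Mangold et al., 2024). Charles and Konečný (2021) and Patel et al. (2024) study this limit for quadratics, and our quadratic example uses the surrogate condition number of the former. Wang (2026) finds the exact worst-case bias for quadratics, and for proximal updates on general losses. The bias is measured from the minimizer of the sum, so it vanishes at $K=1$. We need the distance from the cluster center, whose worst case becomes smaller when $K$ is large. We obtain it for local gradient steps on general losses.

**Techniques.** Lemma B.2(a) is the usual composition estimate for averaged maps (Bauschke and Combettes, 2017). Lemma B.2(b) adapts the weighted sums used to analyze the proximal point method (Güler, 1991). Our extremal loss turns a trajectory while barely shrinking it. That idea goes back to the counterexamples of Baillon (1978) and Hundal (2004).

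## 3 Loss-Driven Clustering on Heterogeneous Data

### 3.1 Agents and Fairness

Fix $0<\mu<L$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. Agent $e\in[E]$ has a loss $\mathcal L_e\in\mathcal F$ with minimizer $\theta_e^*$. Its excess risk $\mathcal E_e=\mathcal L_e-\min\mathcal L_e$ satisfies

$$\tfrac\mu2\|w-\theta_e^*\|^2\le\mathcal E_e(w)\le\tfrac L2\|w-\theta_e^*\|^2.\tag{1}$$

When agent $e$ uses the model $\theta_e$, the fairness score is

$$\mathrm{FAA}=\max_e\mathcal E_e(\theta_e)-\min_e\mathcal E_e(\theta_e).$$

Losses and gradients are exact throughout, so our lower bounds owe nothing to sampling noise.

**Assumption 3.1** (Separability; Chu et al., 2022, Assumption 4.4). Let $r,R>0$. The agents are partitioned into $M\ge2$ nonempty clusters $S_m$ with centers $w_m^*$. Distinct centers are at least $R$ apart, and $\|\theta_e^*-w_m^*\|\le r$ for $e\in S_m$.

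A *single-outlier instance* has $M=2$ and $|S_2|=1$.

### 3.2 FOCUS and Other Loss-Driven Rules

Fix $\eta\in(0,1/L]$ and $K\ge1$. Put $\rho=1-\eta\mu$ and $q=\rho^K$. The *local map* of $f\in\mathcal F$ is $\Phi_f=(I-\eta\nabla f)^K$. It is a $q$-contraction that fixes the minimizer of $f$. For a nonzero weight vector $\pi\in\mathbb R^E_{\ge0}$, the average

$$\Phi_\pi=\frac1{\|\pi\|_1}\sum_e\pi_e\Phi_{\mathcal L_e}$$

is also a $q$-contraction. FedAvg iterates $\Phi_\pi$ with equal weights.

**E step.** FOCUS starts from the labels $\pi^{(0)}_{em}=1/M$ and sets

$$\pi^{(t+1)}_{em}\propto\pi^{(t)}_{em}\exp\big(-\beta\mathcal L_e(w_m^{(t)})\big),\qquad \sum_m\pi^{(t+1)}_{em}=1.$$

The original algorithm has $\beta=1$. Replacing each loss by $\beta\mathcal L_e(\cdot/\sqrt\beta)$ preserves $\mu$, $L$ and $R/r$, and turns a run with parameter $\beta$ into a run with parameter $1$. So a large $\beta$ is the original algorithm on a dilated instance.

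**M step.** Each model is updated by $w_m^{(t+1)}=\Phi_{\pi}(w_m^{(t)})$, with $\pi=(\pi_{em}^{(t+1)})_{e\in[E]}$. A model whose labels are all zero is left unchanged.

A run *recovers the clusters* if, after renumbering the models, $\pi^{(t)}_{em}\to1$ for all $m$ and all $e\in S_m$. When the models converge and the labels converge to $0$ or $1$, the *limiting FAA* is computed with each agent using its limiting model.

Our lower bound keeps the M step and allows a wide class of E steps.

**Definition 3.2** (Loss-driven rule). A rule for the labels is *loss-driven* if $\pi^{(t)}_{em}\not\to1$ whenever some $m'$ satisfies

$$\liminf_{t\to\infty}\big[\mathcal L_e(w^{(t)}_m)-\mathcal L_e(w^{(t)}_{m'})\big]>0.$$

In words, no agent commits to a model that is persistently worse for it than another. Examples are FOCUS with any $\beta>0$, IFCA, and a softmax of the current losses under any temperature schedule.

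**Definition 3.3** (Drift radius). Consider finitely many losses in $\mathcal F$ with minimizers in the closed unit ball, and let $p$ be the limit of FedAvg on them. The *drift radius* $A=A(\mu,L,\eta,K)$ is the supremum of $\|p\|$ over all such families.

Let $p_m$ be the limit of FedAvg on $S_m$ alone. Isometries and the dilations $f\mapsto\lambda^2f(\cdot/\lambda)$ preserve $\mathcal F$ and commute with local maps. Hence

$$\|p_m-w_m^*\|\le Ar.\tag{2}$$

## 4 Theoretical Analysis of the Threshold

We first locate the threshold in terms of $A$, then compute $A$, and finally turn to fairness.

### 4.1 Convergence Analysis

**Theorem 4.1.** *Let $\Gamma=(1+\sqrt\kappa)(1+A)$.*

*(a) If $R<\Gamma r$, there is an instance satisfying Assumption 3.1 with $M=2$ on which no loss-driven rule recovers the clusters, from any initialization.*

*(b) If $R>\Gamma r$, take any instance satisfying Assumption 3.1, and let $D$ be the largest distance between two centers. Suppose that, for some $\Delta>0$ and all $m$,*

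$$\|w_m^{(0)}-p_m\|\le\frac{R-\Gamma r}{1+\sqrt\kappa}-2\Delta,\qquad \varepsilon:=e^{-\beta\mu R\Delta}\le\frac{\Delta}{24ED}.$$

*Then FOCUS satisfies, for all $t\ge1$ and $e\in S_m$,*

$$\pi^{(t)}_{em}\ge\frac1{1+(M-1)\varepsilon^t},\qquad \|w_m^{(t)}-p_m\|\le q^t\|w_m^{(0)}-p_m\|+\frac{\Delta t}2\max\{q,\varepsilon\}^{t-1}.$$

*Proof sketch.* For (a), mirrored pairs of agents drag both models almost $Ar$ in the same direction. One further agent lies between the two models. Its loss is steep toward its own model and flat toward the other, so it prefers the wrong one. For (b), an induction keeps each model near $p_m$ while the wrong labels decay geometrically. Appendix A gives the full proof.

**Remarks.** Theorem 4.5 of Chu et al. (2022) asks only that $\|w_m^{(0)}-w_m^*\|<R/(1+\sqrt\kappa)-r$. This can be met as soon as $R/r>1+\sqrt\kappa$. Since $A>1$, part (a) shows that at least twice this separation is needed, whatever $K$ is. Their induction reuses the initial margin in every round, although the M step can move a model out of the initial ball.

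Part (b) is the repaired statement, with $p_m$ in place of $w_m^*$ and $(1+A)r$ in place of $r$. By (2), it covers a start at the true centers when $R/r>(1+\sqrt\kappa)(1+2A)$.

The obstruction in (a) is algorithmic. Thresholding the distances between local minimizers succeeds whenever $R>4r$.

**The drift radius.** It remains to make $\Gamma$ explicit.

**Theorem 4.2.** *(a) For every $\eta\le1/L$ and $K\ge 1$,*

$$\frac12+\frac{\kappa}{4(1+\eta LK)}\le A^2\le1+\frac{\kappa}{2(1+\eta LK)}.$$

*Moreover, $A=(\kappa+1)/(2\sqrt\kappa)$ for $K=1$, and $A$ tends to this value as $\eta\to0$ with $K$ fixed.*

*(b) Let $\eta=1/L$, and define*

$$c_k=1+2\sum_{i=1}^k\rho^i,\qquad H=\sum_{k=0}^{K-1}\frac1{c_k},\qquad \Lambda^2=1+\frac{q^2}{(1+1/H)(1-q^2)}.$$

*Then*

$$\Lambda^2-\min\Big\{\frac14,\frac{\Lambda^2}H\Big\}\le A^2\le\Lambda^2.$$

*In particular, $A/\Lambda\to1$ as $\kappa\to\infty$, uniformly in $K$.*

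*Proof sketch.* We show that $A=1/\cos\alpha$, where $\alpha$ is the largest angle between a local update and the direction to the agent's minimizer. An energy inequality with weights $c_k$ limits how far $K$ steps can move sideways without approaching the minimizer. A planar loss built from $K$ hinges nearly attains this limit. Its $k$-th step turns the iterate by an angle proportional to $1/c_k$. Appendix B gives the full proof.

**Remarks.** Local steps lower the threshold. If $\eta=1/L$ and $R/r=\kappa^{c}$ with $1/2<c<1$, then for large $\kappa$, order $\kappa^{2-2c}$ local steps are necessary and sufficient for $R/r>\Gamma$.

Removing the bias of FedAvg forfeits this gain. Suppose the M step minimizes the weighted loss exactly, as in Algorithm 1 of Chu et al. Recovery then forces the models to converge to the points $p_m$ for $K=1$. So the proof of Theorem 4.1(a) applies with $\Gamma\sim\kappa/2$.

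### 4.2 Fairness Analysis

We now consider the single-outlier scenario that motivates FOCUS. Write $\mathrm{FAA}_{\rm avg}$ for the score at the limit of FedAvg on all agents.

**Theorem 4.3.** *Let $F=\frac L2(1+A)^2r^2$.*

*(a) Under Assumption 3.1, every run that recovers the clusters has limiting FAA at most $F$. For each $R>\Gamma r$, such runs of FOCUS on single-outlier instances come arbitrarily close to $F$.*

*(b) Let $\kappa>64$ and $R<\sqrt\kappa(1+A)r$. There is a single-outlier instance satisfying Assumption 3.1 with the following property. Started at the true centers, both IFCA and FOCUS with any sufficiently large $\beta$ converge, and their limiting score satisfies*

$$\mathrm{FAA}\ge\Big(1-\frac8{\sqrt\kappa}\Big)\max\{\kappa F,\ \mathrm{FAA}_{\rm avg}\}.$$

*Proof sketch.* The majority drags its model away from a small group inside its own cluster. This group switches to the outlier's model and pulls it most of the way toward the majority. The outlier then gains almost nothing from the second model. Appendix C gives the full proof.

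**Remarks.** The separations in (a) and (b) differ by a factor of only $1+\kappa^{-1/2}$, yet the FAA values differ by a factor of almost $\kappa$. In (b), the initial models with the correct assignment have FAA at most $Lr^2/2$. The unfairness is thus created by training.

The proof of (b) also works with quadratic losses on $\mathbb R^3$, if $A$ is replaced by the number $A_0>1$ in (3). Since $\sqrt\kappa(1+A_0)>1+\sqrt\kappa$, this gives a quadratic counterexample to the label bound in Theorem 4.5 of Chu et al. Their remaining hypotheses do not exclude it:

- Our gradients have zero variance.
- Our losses are bounded on a ball containing the run. No strongly convex loss is bounded globally.
- Every step size $\eta\le 1/L$ is covered. Their cap $\eta=O(T^{-1/2})$ has a free constant that does not enter their label bound.

Their Theorem 4.7 makes a different, total-variation assumption, which we do not study.

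## 5 Evaluation of the Threshold

Table 1 evaluates Theorems 4.1 and 4.2 in several regimes. Here $H_K=1+\frac13+\dots+\frac1{2K-1}$. Rows marked $\sim$ take $\eta=1/L$ and $\kappa\to\infty$.

*Table 1. The drift radius and the separation threshold.*

| Regime | $A$ | $\Gamma$ |
|---|---|---|
| $K=1$, or $\eta\to0$ with $K$ fixed | $(\kappa+1)/(2\sqrt\kappa)$ | $(1+\sqrt\kappa)^3/(2\sqrt\kappa)$ |
| $K=2$ | $\sim\sqrt{\kappa/7}$ | $\sim\kappa/\sqrt7$ |
| $K$ fixed | $\sim\sqrt{\kappa/(2K(1+1/H_K))}$ | $\sim\kappa/\sqrt{2K(1+1/H_K)}$ |
| $1\ll K\ll\kappa$ | $\sim\sqrt{\kappa/(2K)}$ | $\sim\kappa/\sqrt{2K}$ |
| $K/\kappa\to c>0$ | $\sim(1-e^{-2c})^{-1/2}$ | $\sim\sqrt\kappa\,\big(1+(1-e^{-2c})^{-1/2}\big)$ |
| $K\to\infty$ with $\kappa,\eta$ fixed | $1$ | $2(1+\sqrt\kappa)$ |

By the Kantorovich inequality, the drift radius over quadratic losses is exactly $A_0$. For $\eta=1/L$ and $K\ll\kappa$, we have $A_0\sim\sqrt{\kappa/(4K)}$. An analysis of quadratics therefore gives the wrong leading constant from $K=2$ onward, by a factor approaching $\sqrt2$.

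## 6 Conclusion

We determined the separation that loss-driven clustered FL needs when the agents within a cluster differ. The threshold is governed by how far averaging can move a model. Local steps reduce it from about $\kappa/2$ to about $2\sqrt\kappa$. Slightly below it, the fairness advantage of FOCUS over FedAvg can all but vanish.

Our positive result is local and assumes exact gradients. We leave open the boundary case $R=\Gamma r$, and the leading constant of $A$ at intermediate step sizes, where our bounds differ by a factor of $\sqrt2$.

## A Convergence Proof (Theorem 4.1)

### A.1 Key Lemmas

Write $\mathbf i,\mathbf j$ for the first two coordinate vectors. Let $\alpha$ be the supremum of the angle between $x-\theta$ and $x-\Phi_f(x)$, over $f\in\mathcal F$ with minimizer $\theta$ and over $x\ne\theta$. Since $\|\Phi_f(x)-\theta\|\le q\|x-\theta\|$, the second vector is nonzero and $\alpha\le\arcsin q<\pi/2$.

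For a first lower bound on $\alpha$, put

$$q_L=(1-\eta L)^K,\qquad\chi=\frac{1-q_L}{1-q}>1.$$

Take the quadratic with Hessian $\operatorname{diag}(\mu,L)$ and minimizer $0$, and take $x=(\sqrt\chi,1)$. Then $x-\Phi_f(x)$ is a positive multiple of $(1,\sqrt\chi)$. Hence

$$\frac1{\cos\alpha}\ge A_0:=\frac{1+\chi}{2\sqrt\chi}>1.\tag{3}$$

**Lemma A.1.** *We have $A=1/\cos\alpha$. For every $a\in(0,A)$, there are $f_+,f_-\in\mathcal F$, with minimizers in the unit ball, such that $\frac12(\Phi_{f_+}+\Phi_{f_-})$ fixes $a\mathbf i$. If $a\le A_0$, they can be taken to be quadratics on $\mathbb R^2$.*

**Lemma A.2.** *Let $\pi,\pi'$ be nonzero weight vectors, and let $p,p'$ be the fixed points of $\Phi_\pi,\Phi_{\pi'}$.*

*(i) If $\|\Phi_{\mathcal L_e}(w)-w\|\le B$ for all $e$, then $\|\Phi_\pi(w)-\Phi_{\pi'}(w)\|\le2B\|\pi-\pi'\|_1/\|\pi'\|_1$.*

*(ii) $\|p-p'\|\le\|\Phi_\pi(p')-p'\|/(1-q)$.*

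*(iii) If $\pi^{(t)}\to\pi'$ and $w^{(t+1)}=\Phi_{\pi^{(t+1)}}(w^{(t)})$ for all large $t$, then $w^{(t)}\to p'$.*

### A.2 Completing the Proof of Theorem 4.1

*Proof of (a).* By dilation, let $r=1$. Choose $a\in(1,A)$ so that $b=1+a$ satisfies $R<(1+\sqrt\kappa)b$. Then choose $D$ with

$$\max\{R,b\}<D<(1+\sqrt\kappa)b.$$

Let $f_\pm$ be given by Lemma A.1, and let the centers be $0$ and $-D\mathbf i$. The cluster $S_1$ contains $N$ copies of each of $f_\pm$, and one *probe* with loss

$$g(w)=\tfrac\mu2\|w+\mathbf i\|^2+\tfrac{L-\mu}2\big(\langle w,\mathbf i\rangle+1\big)_+^2.$$

This loss lies in $\mathcal F$ and is minimized at $-\mathbf i$. The cluster $S_2$ consists of $f_+$ and $f_-$, translated by $-D\mathbf i$. Assumption 3.1 holds.

We have $p_2=(a-D)\mathbf i$, and therefore

$$g(p_2)=\tfrac\mu2(D-b)^2<\tfrac L2b^2=g(a\mathbf i).$$

By Lemma A.2(i) and (ii), $p_1\to a\mathbf i$ as $N\to\infty$. Fix $N$ so large that $g(p_2)<g(p_1)$.

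Suppose that a run recovers the clusters. By Lemma A.2(iii), its models converge to $p_1$ and $p_2$. The probe's label then tends to $1$ on a model that is persistently worse for it. So the rule is not loss-driven. ∎

*Proof of (b).* Put $R_0=R/(1+\sqrt\kappa)$. We show by induction that, for all $m$,

$$\|w_m^{(t)}-p_m\|\le R_0-(1+A)r-\Delta.\tag{4}$$

At $t=0$ this holds with $\Delta$ to spare. Suppose that it holds up to round $t$.

*E step.* In each of these rounds, (2) gives $\|w_m-w_m^*\|\le R_0-r-\Delta$ for every $m$. So for $e\in S_m$ and $m'\ne m$,

$$\|w_m-\theta_e^*\|\le R_0-\Delta,\qquad\|w_{m'}-\theta_e^*\|\ge R-R_0+\Delta=\sqrt\kappa R_0+\Delta.$$

Using (1) and $\Delta\le R_0$, we get

$$\begin{aligned}\mathcal L_e(w_{m'})-\mathcal L_e(w_m)&\ge\tfrac\mu2\big[(\sqrt\kappa R_0+\Delta)^2-\kappa(R_0-\Delta)^2\big]\\&=\tfrac\mu2(1+\sqrt\kappa)\Delta\big[2\sqrt\kappa R_0-(\sqrt\kappa-1)\Delta\big]\ \ge\ \mu R\Delta.\end{aligned}$$

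Hence $\pi^{(t+1)}_{em'}\le\varepsilon^{t+1}\pi^{(t+1)}_{em}$. This gives the stated label bound at round $t+1$.

*M step.* The labels of model $m$ differ from the indicator of $S_m$ by at most

$$\big(|S_m|(M-1)+E\big)\varepsilon^{t+1}\le2E|S_m|\varepsilon^{t+1}$$

in the $\ell_1$ norm. Every minimizer is within $D+R_0\le3D/2$ of $w_m^{(t)}$, so Lemma A.2(i) applies with $B=3D$. We obtain

$$\|w_m^{(t+1)}-p_m\|\le q\|w_m^{(t)}-p_m\|+12ED\varepsilon^{t+1}\le q\|w_m^{(t)}-p_m\|+\tfrac\Delta2\varepsilon^t.$$

Since $\varepsilon\le1/2$, the error terms over all rounds sum to at most $\Delta$. This proves (4) at round $t+1$. Unrolling the recursion gives the stated rate. ∎

### A.3 Deferred Proofs of Key Lemmas

*Proof of Lemma A.1.* Suppose that all minimizers lie in the unit ball and that $\|p\|>1/\cos\alpha$. The angle between $p$ and $p-\theta_e^*$ is at most $\arcsin(1/\|p\|)<\pi/2-\alpha$. So every vector $p-\Phi_{\mathcal L_e}(p)$ makes an acute angle with $p$. These vectors cannot average to zero, so $p$ is not the limit of FedAvg. Thus $A\le1/\cos\alpha$.

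Conversely, take $f$ and $x$ that realize an angle $\alpha'>0$. Put

$$p=\mathbf i/\cos\alpha',\qquad\theta_+=\cos\alpha'\,\mathbf i+\sin\alpha'\,\mathbf j.$$

Then $p-\theta_+=\tan\alpha'\,(\sin\alpha'\,\mathbf i-\cos\alpha'\,\mathbf j)$ makes the angle $\alpha'$ with $-\mathbf j$. An isometry and a dilation therefore turn $f$ into a loss $f_+$ with minimizer $\theta_+$, for which $p-\Phi_{f_+}(p)$ is a positive multiple of $-\mathbf j$.

Let $f_-$ be the reflection of $f_+$ in the hyperplane $\mathbf j^\perp$. The two displacements at $p$ cancel, so the averaged map fixes $p$. A further dilation moves the fixed point to $a\mathbf i$, for any $0<a\le1/\cos\alpha'$. Letting $\alpha'\to\alpha$ proves the first two claims. The example behind (3) proves the last. ∎

*Proof of Lemma A.2.* The normalized weight vectors differ by at most $2\|\pi-\pi'\|_1/\|\pi'\|_1$ in the $\ell_1$ norm, and both sum to $1$. This gives (i). For any $w$, contraction gives

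$$\|\Phi_\pi(w)-p'\|\le q\|w-p'\|+\|\Phi_\pi(p')-p'\|.$$

Taking $w=p$ gives (ii). For (iii), take $w=w^{(t)}$ and $\pi=\pi^{(t+1)}$. The last term tends to zero by (i), and $q<1$. ∎

## B The Drift Radius (Theorem 4.2)

### B.1 Key Lemmas

By Lemma A.1, $A^2=1+\tan^2\alpha$. Let $f\in\mathcal F$ have minimizer $0$, with $f(0)=0$. Let $x_0,\dots,x_K$ be its gradient descent iterates, and put $z_k=\rho^{-k}x_k$. Call $\gamma>0$ *admissible* if, for all such $f$ and all $x_0$,

$$\|z_0\|^2-\|z_K\|^2\ge\gamma\|z_0-z_K\|^2.\tag{5}$$

**Lemma B.1.** *If $\gamma$ is admissible, then*

$$\sin\alpha\le\frac q{1+\gamma(1-q)},\qquad\tan^2\alpha\le\frac{q^2}{(1+\gamma)(1-q^2)}.$$

**Lemma B.2.** *(a) With $\sigma=\eta(L-\mu)/\rho$, the value $\gamma=(2-\sigma)/(\sigma K)$ is admissible.*

*(b) If $\eta=1/L$, the value $\gamma=1/H$ is admissible.*

**Lemma B.3.** *Let $\eta=1/L$ and $\vartheta\in(0,\pi/2)$. There is an $f\in\mathcal F$ on $\mathbb R^2$, with minimizer $0$, such that*

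$$\Phi_f(\mathbf i)=qs\,(\cos\vartheta,\sin\vartheta)\qquad\text{for some } s\in\big[(\cos\vartheta)^{1/H},1\big].$$

### B.2 Completing the Proof of Theorem 4.2

*Proof of (a).* We have $1-q\le\eta\mu K$ and $1-q_L\ge1-e^{-\eta LK}\ge\eta LK/(1+\eta LK)$. Thus $\chi\ge\kappa/(1+\eta LK)$. The lower bound follows from (3), because $A_0^2\ge\frac12+\frac\chi4$.

For the upper bound, note that $\sigma\le\eta L\le1$. So the value in Lemma B.2(a) satisfies $\gamma\ge1/(\eta LK)$. Also, $q^{-2}-1\ge2\eta\mu K$. Lemma B.1 now gives $\tan^2\alpha\le\kappa/(2(1+\eta LK))$.

For $K=1$, the first bound of Lemma B.1 reads

$$\sin\alpha\le\frac{\rho}{\rho+2\eta\mu/\sigma}=\frac{\kappa-1}{\kappa+1}.$$

This matches (3), since $\chi=\kappa$ when $K=1$. As $\eta\to0$ with $K$ fixed, we have $q\to1$, $\gamma(1-q)\to2/(\kappa-1)$ and $\chi\to\kappa$. So both bounds tend to their values at $K=1$. ∎

*Proof of (b).* Put $\gamma=1/H\le1$. Lemmas B.1 and B.2(b) give $A^2\le\Lambda^2$. With $\tau=\tan\vartheta$, Lemma B.3 gives

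$$\cot\alpha\le\frac{1-qs\cos\vartheta}{qs\sin\vartheta}\le\frac{(1+\tau^2)^{(1+\gamma)/2}-q}{q\tau}\qquad\text{for all }\tau>0.\tag{6}$$

We use two choices of $\tau$.

First take $\tau^2=2(1-q)/(1+\gamma)$. By concavity, $(1+\tau^2)^{(1+\gamma)/2}\le1+(1+\gamma)\tau^2/2=2-q$. So (6) yields

$$A^2\ge1+\frac{q^2}{2(1+\gamma)(1-q)}=\Lambda^2-\frac{q^2}{2(1+\gamma)(1+q)}\ge\Lambda^2-\frac14.$$

Next take $\tau^2=q^{-2}-1$, and put $X=\Lambda^2-1$. Bernoulli's inequality gives $1-q^{2+\gamma}\le(1+\gamma/2)(1-q^2)$. So (6) yields

$$\tan^2\alpha\ge\frac{q^{2+2\gamma}}{(1+\gamma/2)^2(1-q^2)}\ge(1-\gamma)q^{2\gamma}X.$$

Moreover, $(1-q^{2\gamma})X\le\gamma\log(q^{-2})\,q^2/(1-q^2)\le\gamma$. Hence

$$A^2\ge1+(1-\gamma)(X-\gamma)\ge(1-\gamma)\Lambda^2.$$

Finally, $c_k\le2k+1$ gives $H\ge\frac12\log(2K+1)$, and part (a) gives $4\Lambda^2\ge\kappa/(K+1)$. Therefore

$$1-\frac{A^2}{\Lambda^2}\le\min\Big\{\frac{K+1}\kappa,\ \frac2{\log(2K+1)}\Big\}.$$

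The right side is $O(1/\log\kappa)$, uniformly in $K$. ∎

### B.3 Deferred Proofs of Key Lemmas

*Proof of Lemma B.1.* Completing the square in (5) gives

$$\Big\|z_K-\frac\gamma{1+\gamma}x_0\Big\|\le\frac{\|x_0\|}{1+\gamma}.$$

So $x_0-x_K=x_0-qz_K$ lies in the ball with center $\frac{1+\gamma(1-q)}{1+\gamma}x_0$ and radius $\frac q{1+\gamma}\|x_0\|$. This proves the first bound. The second follows from

$$(1+\gamma(1-q))^2-q^2\ge1-q^2+2\gamma(1-q)\ge(1+\gamma)(1-q^2).\qquad∎$$

For the other two proofs, write $f=\frac\mu2\|\cdot\|^2+(L-\mu)h$. Then $f\in\mathcal F$ if and only if $h$ is convex with $1$-Lipschitz gradient. A gradient step reads

$$x_{k+1}=\rho\big(x_k-\sigma\nabla h(x_k)\big).$$

We use the following classical fact (Moreau, 1965; Bauschke and Combettes, 2017). The convex functions with $1$-Lipschitz gradient are exactly the envelopes

$$h(x)=\min_y\big\{\phi(y)+\tfrac12\|x-y\|^2\big\}$$

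of closed proper convex functions $\phi$. The two functions have the same minimizers and minimum value, and $I-\nabla h=\operatorname{prox}_\phi$. Here $y=\operatorname{prox}_\phi(x)$ means $x-y\in\partial\phi(y)$.

For $\eta=1/L$ we have $\sigma=1$, and hence

$$x_{k+1}=\rho\operatorname{prox}_\phi(x_k).\tag{7}$$

*Proof of Lemma B.2.* Put $u_k=z_k-z_{k+1}$.

(a) Cocoercivity gives $\langle\nabla h(x),x\rangle\ge\|\nabla h(x)\|^2$, so $\langle u_k,z_k\rangle\ge\|u_k\|^2/\sigma$. Thus

$$\|z_k\|^2-\|z_{k+1}\|^2\ge(2/\sigma-1)\|u_k\|^2.$$

Summing over $k$ and applying Cauchy–Schwarz gives (5).

(b) Put $y_k=\operatorname{prox}_\phi(x_k)$ and $g_k=x_k-y_k\in\partial\phi(y_k)$. Here $\phi\ge\phi(0)=0$. The subgradient inequality gives $\langle g_k,y_k\rangle\ge\phi(y_k)$, so

$$\|x_k\|^2-\|y_k\|^2\ge\|g_k\|^2+2\phi(y_k).$$

Convexity and the subgradient inequality at $y_{k+1}$ give

$$\rho\phi(y_k)\ge\phi(\rho y_k)=\phi(x_{k+1})\ge\phi(y_{k+1})+\|g_{k+1}\|^2.$$

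In terms of $\psi_k=\rho^{-2k}\phi(y_k)\ge0$, these two inequalities read

$$\|z_k\|^2-\|z_{k+1}\|^2\ge\|u_k\|^2+2\psi_k,\qquad\psi_k\ge\rho\big(\psi_{k+1}+\|u_{k+1}\|^2\big).$$

The second gives $\psi_k\ge\sum_{j=k+1}^{K-1}\rho^{j-k}\|u_j\|^2$. Summing the first and applying Cauchy–Schwarz, we obtain

$$\|z_0\|^2-\|z_K\|^2\ge\sum_{k=0}^{K-1}c_k\|u_k\|^2\ge\frac1H\|z_0-z_K\|^2.\qquad∎$$

*Proof of Lemma B.3.* We first prescribe a trajectory and then build a loss that produces it.

*The trajectory.* For $0\le k<K$, put $\omega_k=\vartheta/(Hc_k)$. These angles decrease and sum to $\vartheta$. For $0\le k\le K$, put

$$\vartheta_k=\sum_{j<k}\omega_j,\qquad v_k=(\cos\vartheta_k,\sin\vartheta_k),\qquad n_k=(\sin\vartheta_k,-\cos\vartheta_k).$$

Then $\langle n_j,v_k\rangle=\sin(\vartheta_j-\vartheta_k)$ has the sign of $j-k$. Define $\nu_{K-1}=0$ and, going backward,

$$\nu_k=\rho\Big(1-\frac{\cos^2\omega_{k+1}}{1+\nu_{k+1}}\Big),\qquad\text{so that}\qquad0\le\nu_k\le\rho(\nu_{k+1}+\omega_{k+1}^2).\tag{8}$$

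Set $s_0=1$ and $s_{k+1}=s_k\cos\omega_k/(1+\nu_k)$. This sequence is positive and decreasing. Finally, put

$$x_k=\rho^ks_kv_k,\qquad y_k=x_{k+1}/\rho,\qquad g_k=x_k-y_k,$$

and let $g_K=0$.

*The loss.* In the orthonormal frame $(v_{k+1},n_{k+1})$,

$$g_k=\rho^k\big(\nu_ks_{k+1}\,v_{k+1}+s_k\sin\omega_k\;n_{k+1}\big).$$

For $k\le K-2$, we also have

$$g_{k+1}=\rho^{k+1}\big((s_{k+1}-s_{k+2}\cos\omega_{k+1})\,v_{k+1}+s_{k+2}\sin\omega_{k+1}\;n_{k+1}\big).$$

By (8), the $v_{k+1}$ components of $g_k$ and $g_{k+1}$ are equal. The $n_{k+1}$ component of $g_k$ is the larger one, because $s_k$ and $\omega_k$ decrease. So

$$g_k-g_{k+1}=\lambda_{k+1}n_{k+1}\qquad\text{with }\lambda_{k+1}\ge0.$$

This also holds for $k=K-1$, since $\nu_{K-1}=0$. Thus $g_k=\sum_{j>k}\lambda_jn_j$. Define

$$\phi(x)=\sum_{j=1}^K\lambda_j\langle n_j,x\rangle_+.$$

This function is convex, and $\phi\ge\phi(0)=0$. The point $y_k$ is a positive multiple of $v_{k+1}$. Hence $\langle n_j,y_k\rangle$ is positive for $j>k+1$, zero for $j=k+1$, and negative for $j\le k$. It follows that $g_k\in\partial\phi(y_k)$, that is, $y_k=\operatorname{prox}_\phi(x_k)$.

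Let $f$ be the loss associated with $\phi$. By (7), $x_0,\dots,x_K$ is its gradient descent trajectory from $\mathbf i$. So the lemma holds with $s=s_K$, once we bound $s_K$ from below.

*The final radius.* By (8), $\nu_k\le\sum_{j>k}\rho^{j-k}\omega_j^2$. Therefore $\sum_k\nu_k\le\frac12\sum_k(c_k-1)\omega_k^2$.

Put $C=-\vartheta^{-2}\log\cos\vartheta$. The power series of $-\log\cos\omega$ begins with $\omega^2/2$ and has nonnegative coefficients. So $C\ge1/2$, and $-\log\cos\omega_k\le C\omega_k^2$ for every $k$. We conclude that

$$-\log s_K\le\sum_k(C\omega_k^2+\nu_k)\le C\sum_kc_k\omega_k^2=\frac{C\vartheta^2}H=-\frac{\log\cos\vartheta}H.\qquad∎$$

## C Fairness Analysis (Theorem 4.3)

### C.1 The Instance

By dilation, let $r=1$. Fix $a\in(1,A)$, put $b=1+a$, and take $f_\pm$ from Lemma A.1. Add one coordinate, and write $w=(x,\zeta)$. The instance has three kinds of agents.

| Agents | Number | Loss |
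|---|---|---|
| anchors | $N$ of each sign | $f_\pm(x)+\frac L2\zeta^2$ |
| probes | $n$ | $\frac L2\lVert x+\mathbf i\rVert^2+\frac\mu2\zeta^2$ |
| outlier | $1$ | $\frac L2\lVert x+\mathbf i\rVert^2+\frac L2(\zeta-D)^2$ |

The anchors and probes form $S_1$, with center $0$. The outlier forms $S_2$, with center $(-\mathbf i,D)$. Assumption 3.1 holds whenever $D\ge R$.

FedAvg on the anchors alone converges to $P=(a\mathbf i,0)$. At $P$, the excess risk is at most $\frac L2b^2$ for an anchor, exactly $\frac L2b^2$ for a probe, and $\frac L2(b^2+D^2)$ for the outlier.

### C.2 Proof of Theorem 4.3(a)

If a run recovers the clusters, then $w_m^{(t)}\to p_m$ by Lemma A.2(iii). By (1) and (2), every limiting excess risk lies in $[0,F]$.

For tightness, take $D=R$ and $n=1$. By Theorem 4.1(b), FOCUS started at $(p_1,p_2)$ recovers the clusters when $\beta$ is large. The outlier's limiting excess risk is $0$. By Lemma A.2, $p_1\to P$ as $N\to\infty$, so the probe's limiting excess risk tends to $\frac L2b^2$. Letting $a\to A$ completes the proof. ∎

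### C.3 Proof of Theorem 4.3(b)

**Parameters.** Choose $a<A$ and $s\in(8,\sqrt\kappa)$ such that $D=sb\ge R$ and

$$b^2(s^2-8s+15)\ge\Big(1-\frac8{\sqrt\kappa}\Big)\max\big\{\kappa(1+A)^2,\ b^2(s^2+2)\big\}.\tag{9}$$

This is possible because both requirements hold strictly at $a=A$ and $s=\sqrt\kappa$.

Let $n$ be the largest positive integer for which $\zeta^*:=D/(1+n/\chi)$ exceeds $2b$. Increasing $n$ by one reduces this expression by at most a factor of $2$, and its value at $n=0$ is $D>8b$. So $n$ exists, and

$$2b<\zeta^*\le4b.$$

Let $J=\{(-\mathbf i,\zeta):\zeta^*\le\zeta\le D\}$.

**Preferences.** Suppose that $\|w_1-P\|\le a$ and $w_2\in J$.

- An anchor has excess risk at most $\frac L2(a+b)^2<\frac L2(2b)^2$ at $w_1$, and at least $\frac L2(\zeta^*)^2$ at $w_2$. It strictly prefers $w_1$.
- The outlier's minimizer is within $D-2b$ of $w_2$, and at least $D-a$ from $w_1$. Its loss is isotropic, so it strictly prefers $w_2$.
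- A probe has excess risk at most $\frac\mu2D^2<\frac L2b^2$ at $w_2$. It strictly prefers $w_2$ to $P$.

By compactness, there are $\xi\in(0,a)$ and $c>0$, independent of $N$, with the following properties. On the region

$$\mathcal R=\{(w_1,w_2):\|w_1-P\|\le a,\ \operatorname{dist}(w_2,J)\le\xi\},$$

the anchors prefer $w_1$ and the outlier prefers $w_2$, by a loss margin of at least $c$. If in addition $\|w_1-P\|\le2\xi$, the probes prefer $w_2$ by at least $c$.

Let $B$ bound $\|\Phi_{\mathcal L_e}(w_m)-w_m\|$ on $\mathcal R$, for all $e$ and $m$. It is also independent of $N$. Put $\varepsilon=e^{-\beta c}$ for FOCUS, and $\varepsilon=0$ for IFCA. Take $N$ large, and then $\beta$ large, so that

$$B\Big(2\varepsilon+\frac{n+1}N\Big)\le(1-q)\xi,\qquad2B(2N+1)\varepsilon\le(1-q)\xi.\tag{10}$$

**The run stays in $\mathcal R$.** The pair of true centers lies in $\mathcal R$. Suppose that the run stays there up to round $t$. Then, at round $t+1$, each anchor's label on model 2 is at most $\varepsilon^{t+1}$. So is the outlier's label on model 1. We assume nothing about the probes' labels.

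For model 1, compare its labels with the indicator of the anchors. The $\ell_1$ difference is at most $2N\varepsilon+n+1$. Lemma A.2(i) and (10) give

$$\|w_1^{(t+1)}-P\|\le q\|w_1^{(t)}-P\|+(1-q)\xi\le a.\tag{11}$$

For model 2, define $\pi'$ by keeping the probes' labels, giving the outlier weight $1$, and giving the anchors weight $0$. Let $\lambda\in[0,n]$ be the probes' total weight. The map $\Phi_{\pi'}$ preserves the line $x=-\mathbf i$ and acts on it by

$$\zeta\mapsto\frac{\lambda q\zeta+D+q_L(\zeta-D)}{1+\lambda}.$$

This affine map has slope in $[0,1)$, and its fixed point $D/(1+\lambda/\chi)$ lies in $[\zeta^*,D]$. Hence $\Phi_{\pi'}(J)\subseteq J$.

The true labels differ from $\pi'$ by at most $(2N+1)\varepsilon$ in the $\ell_1$ norm, and $\|\pi'\|_1\ge1$. Contraction, Lemma A.2(i) and (10) give

$$\operatorname{dist}(w_2^{(t+1)},J)\le q\operatorname{dist}(w_2^{(t)},J)+(1-q)\xi\le\xi.$$

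This completes the induction.

**The limit.** By (11), $\|w_1^{(t)}-P\|\le2\xi$ for all large $t$. From then on, the probes prefer model 2 by at least $c$. So the anchors' labels on model 1 tend to $1$, and the labels of the probes and the outlier on model 2 tend to $1$. By Lemma A.2(iii),

$$w_1^{(t)}\to P,\qquad w_2^{(t)}\to(-\mathbf i,\zeta^*).$$

Comparing the outlier with an anchor, the limiting score satisfies

$$\mathrm{FAA}\ge\tfrac L2(D-4b)^2-\tfrac L2b^2=\tfrac L2b^2(s^2-8s+15).$$

By Lemma A.2, the limit of FedAvg on all agents tends to $P$ as $N\to\infty$. The largest excess risk at $P$ is $\frac L2b^2(s^2+1)$. We may therefore have chosen $N$ so large that

$$\mathrm{FAA}_{\rm avg}\le\tfrac L2b^2(s^2+2).$$

The theorem now follows from (9). ∎
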